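# Identification of General Combinatory Grammars in the Limit: Locating the Frontiers of Finite Elasticity and Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Which universal rules can be added to AB grammars without losing learnability? Moreau (2007) states that strictly arguments consuming rules always give finite elasticity. We refute this statement and then locate the frontier. For finite sets of arguments consuming rules of any depth that contain forward application, finite elasticity of the rigid structure languages is equivalent to a decidable condition. The same condition characterizes learnability from strings of all $k$-valued classes, provided that rules have at least two premises, that no head variable is also an argument, and that the added rules do not apply to pure forward types. For general rules with at least two premises, finite elasticity is $\Pi^1_1$-complete and learnability is $\Pi^0_3$-complete. Both lower bounds already hold for consuming rules whose arguments may be terms. Yet for all consuming rules with at least two premises, any bound on the order of types restores learnability.

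**Keywords** Gold's Model, General Combinatory Grammars, Finite Elasticity, Optional Arguments, Decidability

## 1.1 Introduction

A child acquires a language mostly from correct sentences. Identification in the limit (Gold (1967)) formalizes this situation: the learner reads positive examples and must eventually settle on a correct grammar. Kanazawa (1998) proved that $k$-valued AB grammars can be learned from strings in this sense. His method establishes finite elasticity for rigid structure languages, and then transfers it to $k$-valued string languages.

Linguists need more than the two AB rules, and richer formalisms have proved difficult. Rigid Lambek grammars, for instance, are not learnable from strings (Foret and Le Nir (2002)). Kanazawa considered General Combinatory Grammars (GCG), in which any finite set of universal rules is allowed, and left their finite elasticity open. Sufficient conditions were given by Costa Florêncio (2003) and by Moreau (2005), the latter by restricting the form of the grammars.

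Moreau (2007) then asked where the frontier lies. He introduced *arguments consuming* rules, stated that the *strict* ones always give finite elasticity, and exhibited a non-strict system with infinite elasticity. This suggested that the frontier is strictness, and left open whether other methods could prove learnability beyond it.

In this paper we obtain four answers.

1. Strictness is not sufficient. Three strictly arguments consuming rules, each with at least two premises, already give an unlearnable $k$-valued class (subsection 1.3.2).
2. For arguments consuming systems containing forward application, we give a decidable necessary and sufficient condition for finite elasticity. Under the three provisos of the abstract it also characterizes learnability from strings, so that no other method can do better than Kanazawa's on these systems (Theorem 2).
3. For GCG whose rules have at least two premises, finite elasticity is $\Pi^1_1$-complete, and so has no arithmetical criterion. Learnability is $\Pi^0_3$-complete, and some systems are learnable without finite elasticity (Theorem 3 and Corollary 3).
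4. For consuming rules with at least two premises, $k$-valued grammars of bounded order are always learnable from strings (Theorem 1).

The main obstacle turns out to be optionality. Béchet, Dikovsky, Foret and Moreau (2004) had observed, for dependency grammars, that optional and iterated types obstruct learning from strings when they can be discarded without consuming a word. The obstacle studied here remains when every step consumes a word, and it affects the elasticity of full structures.

## 1.2 Learning General Combinatory Grammars in Gold's Model

### 1.2.1 Learnability and Elasticity

A learner *learns* $L$ if, on every enumeration of $L$, its guesses are eventually equal to one grammar for $L$. A class is *learnable* if a single computable learner learns all its members.

A *tell-tale* of $L$ in a class is a finite set $F\subseteq L$ such that no member $L'$ satisfies $F\subseteq L'\subsetneq L$. If some learner, computable or not, learns the class, then every member has a tell-tale (Angluin (1980)).

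A class has *infinite elasticity* if there are objects $a_0,a_1,\dots$ and members $L_1,L_2,\dots$ with $a_0,\dots,a_{i-1}\in L_i$ and $a_i\notin L_i$ for all $i\ge1$. Otherwise it has *finite elasticity*. An indexed family of recursive languages with finite elasticity is learnable (Wright (1989); Motoki, Shinohara and Wright (1991)).

We say that a set $W$ *escapes* a class if every finite subset of $W$ is included in some member, while $W$ is included in none. This implies infinite elasticity: choose alternately $L_i$ containing the previous objects, and $a_i\in W\setminus L_i$.

### 1.2.2 Rules, Grammars and Kanazawa's Method

Fix a finite set of operators, including a constant $s$. *Types* are terms over a countable set of primitive types. A *rule* has the form $A_1\dots A_n\to B$, where $n\ge1$ and the $A_i$ and $B$ are terms over variables. Sets of rules are always finite. A set $\mathcal R$ is *branching* if $n\ge2$ in all its rules. *Forward application*, FA, is the rule $X/Y\;\;Y\to X$.

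A grammar assigns finitely many types to the words of a finite vocabulary $\Sigma$; we write $w\triangleright t$. It is *$k$-valued* if each word has at most $k$ types, and *rigid* if it is 1-valued.

A *structure* is an ordered tree with words at the leaves and rule names at the other nodes. A *derivation* labels a structure with types, using the lexicon at the leaves and instances of the named rules elsewhere. The set $SL(G)$ consists of the structures having a derivation with root $s$, and $L(G)$ is the set of their yields.

We study three properties of $\mathcal R$.

- **(E)** For every $\Sigma$, the structure languages of rigid grammars have finite elasticity.
- **(E′)** For all $\Sigma$ and $k$, the string languages of $k$-valued grammars have finite elasticity.
- **(L)** For all $\Sigma$ and $k$, these string languages are learnable.

**Proposition 1 (Kanazawa's method).** *For branching $\mathcal R$, (E) implies (E′), and (E′) implies (L).*

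Indeed, a $k$-valued grammar may be seen as a rigid grammar over $\Sigma\times\{1,\dots,k\}$, and each string has finitely many structures over this vocabulary. Finite elasticity is preserved by inverse images under such finite-valued relations (Kanazawa (1998)). Membership is decidable by unification, so Wright's theorem applies.

## 1.3 The Frontiers of Kanazawa's Method

### 1.3.1 Definitions

Following Moreau, each operator of positive arity has one principal position, which we write first. If $t=f(t_1,\dots,t_n)$, then $pr(t)=t_1$, and $t_2,\dots,t_n$ are the *immediate arguments* of $t$. Thus $pr(A/B)=A$.

The *spine* of $t$ is the sequence $t,pr(t),pr^2(t),\dots$, and its last term is the *head* of $t$. The *arguments* of $t$ are the immediate arguments of the terms on its spine.

Primitive types and constants have *order* 0, and
$$ord(f(t_1,\dots,t_n))=\max\bigl(ord(t_1),\,1+ord(t_2),\dots,1+ord(t_n)\bigr).$$
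The order of a grammar is the largest order of its lexical types.

**Definition 1 (Consuming rules).** A rule $\rho$ is *consuming* if one premise, the *major* premise, has the result on its spine and has all other premises, the *minor* ones, among its arguments.

If $A$ is the major premise, the *depth* $d(\rho)$ and the *step* $e(\rho)$ are the integers such that $pr^{d(\rho)}(A)$ is the head of $A$ and $pr^{e(\rho)}(A)$ is the result. The rule is

- *strict* if $e(\rho)\ge1$;
- *simple* if all arguments of $A$ are variables;
- *reflexive* if the head of $A$ is a variable which is also an argument of $A$.

Moreau's arguments consuming rules are the simple consuming rules in which each unconsumed argument occurs only once. We do not need this last restriction. We write $D$ for the largest depth in $\mathcal R$.

With consuming rules, the type of a constituent lies on the spine of the lexical type reached by following major premises. In particular, the two types have the same head.

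**Definition 2 (Conservative sets).** A set of consuming rules is *conservative* if it contains FA and the major premise of every other rule has, on its spine, an operator different from $/$ and $s$.

In a conservative set, only FA accepts as major premise a *pure forward* type, that is, one whose spine uses only the operators $/$ and $s$. The two AB rules form a conservative set.

### 1.3.2 Why Strictness is not Enough

We first give a way to turn infinite elasticity into unlearnability. It uses the theorem of Hartmanis (1967) that the invalid computations of a Turing machine form a context-free language.

**Lemma 1.** *Let $\mathcal R$ be conservative. Let $G_1,G_2,\dots$ be rigid grammars over $\Sigma$, in each of which $s$ occurs only once, as the head of an entry $x\triangleright s/u$. If a recursively enumerable set $W$ escapes $\{L(G_m)\mid m\ge1\}$, then (L) fails, even for non-computable learners.*

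*Proof.* Take a Turing machine accepting $W$ whose initial state is not accepting. Code its accepting computations in the usual way (Hopcroft and Ullman (1979)), omitting the initial state symbol. Each code has the form $w\#h$, where $w\in W$, $\#\notin\Sigma$ and $h$ is non-empty. Let $\Delta$ be the alphabet. The set $C$ of strings of $\Delta^+$ that are not codes is context-free.

Take a grammar for $C$ in Greibach normal form, with start symbol $s$ absent from right-hand sides. Let $H_m$ have the following entries, where the three groups use disjoint primitive types, except for the type $d$ shown:

- $b\triangleright(\cdots(A/B_n)\cdots)/B_1$ for each production $A\to bB_1\dots B_n$;
- the entries of $G_m$, with $x\triangleright(s/d)/u$ in place of $x\triangleright s/u$;
- $\#\triangleright d/d'$, and $b\triangleright d'$ and $b\triangleright d'/d'$ for each $b\in\Delta$.

Heads are preserved along major premises, and $s$ is the head of no argument. So the groups interact only through the argument $d$. Only FA applies to the first group, the third group and the new entry of $x$. Hence
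$$L(H_m)=C\;\cup\;L(G_m)\,\#\,\Delta^+ .$$

All $H_m$ are $k$-valued for a single $k\ge2$. Since $W$ escapes, every finite subset of $\Delta^+$ is included in some $L(H_m)$, and no $L(H_m)$ equals $\Delta^+$. But $\Delta^+$ is generated by giving every letter the types $s$ and $s/s$. It is therefore a $k$-valued language without a tell-tale. ∎

**Proposition 2.** *Let $\mathcal R_1$ consist of FA and the rules*
$$f(X,Y,Z)\;\;Y\to X,\qquad\qquad f(X,Y,Z)\;\;Y\;\;Z\to X .$$
*These rules are strictly arguments consuming, and $\mathcal R_1$ satisfies none of (E), (E′), (L).*

*Proof.* The first assertion is immediate. For $m\ge1$, let $a,t_m,t_{m+1}$ be distinct primitive types, and put $t_p=f(t_{p+1},a,t_{p+2})$ for $p<m$. Let
$$G_m=\{x\triangleright s/t_1,\;\; y\triangleright a,\;\; z\triangleright t_0\}.$$

For $1\le p\le m$, the string $zy^p$ has type $t_p$. So does $zy^p$ followed by any string of type $t_{p+1}$. Hence
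$$w_n=x\,zy\,zy^2\cdots zy^n$$
belongs to $L(G_m)$ whenever $n\le m$.

Each occurrence of $z$ allows at most $m$ steps, and each step consumes one constituent of type $a$. So a sentence of $G_m$ has at most $m$ times as many $y$'s as $z$'s. In $w_n$ the ratio is $(n+1)/2$. Thus $\{w_n\mid n\ge1\}$ escapes, and we conclude by Lemma 1 and Proposition 1. ∎

This contradicts the finite elasticity theorem of Moreau (2007, subsection 1.3.2) and its Corollary 3. The faulty step is item 3 of his Lemma 1. It asserts that, when a substitution extends a head, no new term on the spine is the image of an old subtype. Here $G_{m+1}$ is obtained from $G_m$ by $t_m\mapsto f(t_{m+1},a,t_{m+2})$. The two grammars have equally many heads and no useless types in his sense, but the new head $t_{m+1}$ already occurs in $G_m$ as an unconsumed argument.

### 1.3.3 A Decidable Condition on Rules

We now describe how a set $\mathcal R$ of consuming rules can act on one infinitely long spine.

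**Definition 3 (Strip).** A *strip* consists of an integer $N\ge0$, an infinite sequence $f_0f_1\dots$ of operators of positive arity, and a set of *moves*. Each move is a pair $(p,\rho)$ such that the major premise of $\rho$ has a variable as head, and has the operators $f_p,\dots,f_{p+d(\rho)-1}$ along its spine.

The *cells* of level $p$ are the *position* $p$ and the *slots* $(p,j)$, for $2\le j\le arity(f_p)$. A move $(p,\rho)$ lays the arguments of its major premise on the corresponding slots, and lays the head on position $p+d(\rho)$.

Identify two cells whenever some move lays the same term on both. The *classes* of the strip are those of the generated equivalence. We require that a class containing a position $q$ contain, apart from $q$, only slots of level less than $q$. Such a class is identified with $q$. All other classes are *free*.

The *target* of $(p,\rho)$ is $p+e(\rho)$. Its *inputs* are the position $p$ and, for each minor premise, the class on which that premise is laid.

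**Definition 4 (Plans, tight rules).** A *plan* for a class $K$ is a finite tree with root $K$, defined inductively.

- If $K$ is free, or is a position at most $N$, the plan is a single node.
- Otherwise it consists of a move with target $K$, together with a plan for each input of this move.

A free class is *optional* if some position has both a plan containing it and a plan not containing it. A strip is *loose* if

- **(a)** it has infinitely many optional classes, or
- **(b)** the plans for some fixed position contain, between them, infinitely many positions.

The set $\mathcal R$ is *tight* if it has no loose strip.

Without reflexive rules, every class of slots is free. A plan is then just a sequence of moves along the strip, and (b) is impossible.

**Example 1.** Moreau's system $\mathcal R_0$ consists of FA and the rules
$$X/^{+}Y\;\;Y\to X/^{+}Y,\qquad\qquad X/^{+}Y\;\;Y\to X.$$
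Take $N=0$, the operator $/^{+}$ everywhere, and all possible moves. A plan for $q>0$ may or may not use the first of these two rules at $q$. So the slot of level $q$ is optional, and $\mathcal R_0$ is not tight.

**Example 2.** Optionality may also come from the overlap of different rules. Consider
$$f(f(X,B),A)\;\;A\to X,\qquad\qquad f(f(f(X,C),B),A)\;\;A\to X.$$
FA with either rule is tight, since each position has at most one plan. With both rules, six consecutive $f$'s can be crossed as $2+2+2$ or as $3+3$, consuming different slots. The union is therefore not tight.

**Proposition 3.** *Tightness is decidable. If $\mathcal R$ is not tight, it has an ultimately periodic loose strip.*

*Proof.* By Büchi (1962), satisfiability of monadic second-order (MSO) sentences over infinite words is decidable, and a satisfiable sentence has an ultimately periodic model. It suffices to express "being a loose strip" in MSO.

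Code a strip by the word whose $p$-th letter records $f_p$, the moves at $p$, and whether $p\le N$. A set of cells is a tuple of sets of integers. A move involves only levels at distance at most $D$, so its identifications, its target and the cells of its inputs are definable. MSO can define the least set closed under definable conditions. This gives the classes, and hence the requirement in Definition 3.

The classes having a plan form the least set which contains the free classes and the positions at most $N$, and which contains the target of a move whenever it contains its inputs. Removing a free class $K$ from the initial set gives the classes having a plan without $K$.

Call a move *available* if all its inputs have plans. If $q$ has a plan, the classes occurring in its plans form the least set which contains $q$ and which, with any position greater than $N$, contains the inputs of all available moves with that target.

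Finally, infinitely many classes have a property if and only if their least levels are unbounded. So (a) and (b) are expressible. ∎

### 1.3.4 Where Finite Elasticity Holds

Let $\mathcal R$ be any set of consuming rules. Suppose that structures $T_0,T_1,\dots$ and rigid grammars $G_1,G_2,\dots$ witness infinite elasticity. We first pass to a limit of these grammars.

Let $\mathbb A$ be the ultrapower of the algebra of types by a non-principal ultrafilter on the indices. By Łoś's theorem, a first-order statement holds in $\mathbb A$ if and only if it holds in almost all coordinates. So in $\mathbb A$ the operators are injective and have disjoint ranges, and no element is a proper subterm of itself. Spines are defined as before, but may be infinite.

Discard the words occurring in no $T_i$. The successive types of any remaining word $w$ define an element $g(w)\in\mathbb A$. Consider derivations labelled in $\mathbb A$, with lexicon $g$. Every $T_i$ has such a derivation with root $s$.

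Write $t^w_p=pr^p(g(w))$. Every derivable element has this form. Write $t\Rightarrow t'$ if $t$ is the result, and $t'$ a premise, of a rule instance whose premises are all derivable.

**Lemma 2.**

1. *There is an infinite path $s=u_0\Rightarrow u_1\Rightarrow\cdots$ of distinct elements.*
2. *For all large enough $N$, the following holds for every infinite spine $(t^w_p)_p$ and every $q>N$. The element $t^w_q$ is not lexical, and any instance of a rule $\rho$ with result $t^w_q$ and derivable premises has major premise $t^w_{q-e(\rho)}$.*

*Proof.* (1) Suppose that only finitely many elements are reachable from $s$. Then the derivations of all the $T_j$ use finitely many labels. Their correctness is expressed by finitely many statements, each saying that a tuple of labels is an instance of a rule, or that a label equals some $g(w)$ or $s$. These statements hold simultaneously in some coordinate $i$. Then $G_i$ generates every $T_j$, which contradicts $T_i\notin SL(G_i)$.

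The relation $\Rightarrow$ is finitely branching. Indeed, an element occurs at most once on each spine, so it has finitely many possible major premises. The rule and the major premise determine the minor premises. König's lemma now gives the path.

(2) Take $N$ so large that, whenever the spine of a word $w'$ meets an infinite spine $(t^w_p)_p$, it first does so at a position $p\le N-D$. From that point on the two spines coincide. So $t^w_q$ is not $g(w')$, and its $D$ predecessors are the same on every lexical spine containing it. ∎

Call an element *deep* if it lies on an infinite lexical spine and its position exceeds $N$ on every lexical spine containing it. All but finitely many $u_i$ are deep.

If the spine of $w$ is infinite, define the *strip of $w$* as follows. Its integer is $N$, the operator $f_p$ is the top operator of $t^w_p$, and $(p,\rho)$ is a move whenever $t^w_p$ is an instance of the major premise of $\rho$.

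Each cell has a *value* in $\mathbb A$: position $p$ has value $t^w_p$, and a slot has the corresponding immediate argument as value. Cells in one class have the same value. The requirement in Definition 3 holds because no element is a proper subterm of itself.

**Proposition 4.** *The strip of some word is loose. Consequently, every tight set of consuming rules satisfies (E).*

*Proof.* In the strip of a word, any derivation $\delta$ of the value of a class $K$ *projects* to a plan for $K$. If $K$ is free or is a position at most $N$, take the single node. Otherwise, by Lemma 2(2), the last step of $\delta$ gives a move with target $K$. The values of its inputs are the premises of that step, and we continue recursively. The value of each non-root node of this plan is derived by a proper subtree of $\delta$.

Suppose that no word has a loose strip. Choose $i_0$ such that, for $i\ge i_0$, the element $u_i$ is deep and is not the value of an optional class in any of these finitely many strips. Let $h(t)$ be the least height of a derivation of $t$. We show that for every $i\ge i_0$ there is $j\ge1$ with $h(u_{i+j})<h(u_i)$, which is absurd.

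Write $u_i=t^w_q$, and work in the strip of $w$. Put $K_0=q$. Suppose that $K_j$ is a position with value $u_{i+j}$. Then $K_j>N$, so the step $u_{i+j}\Rightarrow u_{i+j+1}$ gives a move with target $K_j$. By projection, all its inputs have plans. Let $K_{j+1}$ be an input with value $u_{i+j+1}$.

The classes $K_j$ are distinct, and each occurs in some plan for $q$. Since (b) fails, the process reaches a free class $K_j$, with $j\ge1$. This class is not optional, so it occurs in every plan for $q$. Projecting a derivation of $u_i$ of least height gives $h(u_{i+j})<h(u_i)$. ∎

This yields a correct variant of Moreau's statement, which includes Kanazawa's theorem for AB grammars.

**Corollary 1.** *Let $\mathcal R$ consist of non-reflexive consuming rules. Suppose that in each rule $\rho$ the minor premises are exactly the immediate arguments of the first $e(\rho)$ terms on the spine of the major premise. Then (E) holds.*

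*Proof.* Every plan for $q$ contains the classes of all slots with level in $[N,q)$. Any other free class it contains has a slot of level less than $N$. So only finitely many classes are optional. ∎

The same limit shows that every failure of (E) requires types of unbounded order.

**Theorem 1.** *Let $\mathcal R$ be any set of consuming rules, and fix $\Sigma$ and $r$. The structure languages of rigid grammars of order at most $r$ have finite elasticity. If $\mathcal R$ is branching, then for every $k$ the string languages of $k$-valued grammars of order at most $r$ have finite elasticity and are learnable.*

*Proof.* Suppose that all the $G_i$ above have order at most $r$. The ultrafilter then assigns an order in $\{0,\dots,r\}$ to each subterm of each $g(w)$, and the recurrence defining $ord$ remains valid. Order does not increase along a spine. Take $N$ so large that it is constant from position $N-D$ onwards on every infinite spine.

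Go far enough along the path that all its elements are deep, and let $u_i=t^w_q$. By Lemma 2 there are two cases.

- $u_{i+1}=t^w_{q-e}$ with $1\le e\le D$. The order is unchanged.
- $u_{i+1}$ is an argument of $t^w_{q-e}$ with $0\le e\le D$. The order decreases.

The first case cannot repeat forever, since it lowers the position on one spine. So the order decreases infinitely often, a contradiction.

The transfer to strings in Proposition 1 does not change lexical types, and so preserves the bound on order. ∎

### 1.3.5 Where Learnability Fails

For simple rules, the converse of Proposition 4 is obtained by cutting a loose strip into finite types.

Given a strip, an integer $n$ and a type for each free class, define its *truncation* $\tau$ at $n$. For $p\ge n$, $\tau(p)$ is a fixed primitive type $c$. For $p<n$,
$$\tau(p)=f_p\bigl(\tau(p+1),\tau(p,2),\dots,\tau(p,arity(f_p))\bigr),$$
where each slot receives the type of its class. This is well defined by the requirement in Definition 3.

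If the rules are simple, each move $(p,\rho)$ with $p+D<n$ becomes a correct instance of $\rho$. A plan using only such moves therefore becomes a derivation, once constituents are supplied for its leaves.

**Proposition 5.** *Let $\mathcal R$ be a set of simple consuming rules which contains FA and is not tight. Then (E) fails. If moreover $\mathcal R$ is conservative and has no reflexive rule, then (L) fails, even for non-computable learners.*

*Proof.* Fix a loose strip.

**Case 1: (b) holds at a position $q$.** Give all free classes a primitive type $a$, and truncate at $n$. Use the lexicon
$$x\triangleright s/\tau(q),\qquad y\triangleright a,\qquad z_p\triangleright\tau(p)\quad(p\le N).$$
In a plan for $q$, put $y$ at the free leaves and $z_p$ at each leaf $p$, and combine the result with $x$ by FA. The structure obtained is generated for all large $n$.

If the plan contains position $p$, then any grammar generating this structure has a lexical type with at least $p-N$ operators on its spine. So these structures escape the class of rigid structure languages.

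**Case 2: (a) holds and (b) does not.** The idea is to let each optional class give access to the next one. Two copies of the strip are used, so that reaching a class never depends on having already filled it.

*Choice of optional classes.* An infinite class meets every sufficiently late interval of $D$ consecutive levels, and these intervals have boundedly many cells. So only finitely many classes are infinite. Since (b) fails, only finitely many classes occur in the plans for any one position.

We can therefore put $b_0=N$ and choose successively, for $i\ge1$:

- a finite free class $K_i$, all of whose levels exceed $b_{i-1}$;
- a position $q_i>b_{i-1}$, with a plan $\pi_i$ containing $K_i$ and a plan $\pi_i'$ not containing it;
- an integer $b_i$ greater than $q_i$, than all levels of $K_i$, and than $p+D$ for every move $(p,\rho)$ of these two plans.

For $j>i$, the class $K_j$ occurs in neither $\pi_i$ nor $\pi'_i$.

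*The grammars.* For $m\ge2$, take two truncations $\tau^0,\tau^1$ at $b_m$. Let $a,c',op,cl$ be new primitive types, and put
$$u_i=\tau^{\,i\bmod2}(q_i),\qquad v_m=c',\qquad v_{i-1}=((v_i/cl)/u_i)/op\qquad(1\le i\le m).$$
For $i<m$, the class $K_i$ receives type $v_{i+1}$ in copy $i\bmod 2$. In all other cases, a free class receives type $a$.

This definition is not circular. Give weight $p$ to $\tau^\varepsilon(p)$ and weight $b_i$ to $v_i$. Each of these types is defined from types of greater weight, and those of weight at least $b_m$ are primitive.

Let $G_m$ be the rigid grammar
$$x\triangleright s/u_1,\quad y\triangleright a,\quad v\triangleright v_0,\quad [\;\triangleright op,\quad ]\;\triangleright cl,\quad z^\varepsilon_p\triangleright\tau^\varepsilon(p)\quad(p\le N,\ \varepsilon\in\{0,1\}).$$
Its vocabulary, which includes the two brackets, does not depend on $m$.

*The structures.* We define structures $U_i$ of type $u_i$ and $V_i$ of type $v_i$.

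- $U_i$ is obtained from $\pi_i'$. Put $z_p^{\,i\bmod2}$ at each leaf $p$, put $V_{j+1}$ at each leaf $K_j$ with $j\equiv i\pmod 2$, and put $y$ at the other leaves.
- $V_i$ combines $v\,[\,U_1\,]\cdots[\,U_i\,]$ by FA from left to right.

In the first clause, necessarily $j\le i-2$. So $U_i$ depends only on $U_1,\dots,U_{i-1}$, and the recursion is well founded. These structures have the stated types in $G_m$ for all $m\ge i$.

We now embed $V_n$ in a sentence, for $n\ge2$. Start with $x$ followed by a hole of type $u_1$. Given a hole of type $u_i$ with $i<n$, insert the structure obtained from $\pi_i$ by the same recipe as $U_i$. Since $\pi_i$ contains $K_i$, this structure contains a copy of $V_{i+1}$. The last component $U_{i+1}$ of that copy becomes the next hole. At stage $n$, fill the hole with $U_n$.

The resulting structure $T_n$ contains $V_n$, and belongs to $SL(G_m)$ for all $m\ge n$. Any grammar generating $T_n$ gives $v$ a type with at least $3n$ operators on its spine. So the $T_n$ escape the class of rigid structure languages, and (E) fails.

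*The strings.* Now assume that $\mathcal R$ is conservative and has no reflexive rule, so that Case 2 applies. Let $w_n$ be the yield of $T_n$. It contains $n$ consecutive groups $[\cdots][\cdots]\cdots[\cdots]$, each with balanced contents. We claim that a sentence of $G_m$ has at most $m$ consecutive groups.

Only FA applies along the spine of $v_0$. The only constituents of types $op$ and $cl$ are the brackets. The arguments of the types $\tau^\varepsilon(p)$ have the forms $a$, $\tau^\varepsilon(p')$ and $v_i$. Since heads are preserved, induction on derivations shows that the yields of constituents of these three forms are generated by
$$Y\;\to\; y\;\mid\;z^\varepsilon_p\;\mid\;YY\;\mid\;v\,([\,Y\,])^j\qquad(0\le j\le m).$$
A sentence is $x$ followed by such a yield. Words generated by $Y$ are balanced and never begin with a bracket. Hence consecutive groups come from a single use of the last production, and the claim follows. Thus $\{w_n\mid n\ge2\}$ escapes $\{L(G_m)\mid m\ge2\}$.

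By Proposition 3 we may take the strip ultimately periodic. All the choices above can then be made by exhaustive search. Indeed, a plan is a finite sequence of moves, a finite class can be recognized and listed by closing it under identifications, and one can then test whether a plan contains it. So the sequence $(w_n)$ is computable, and Lemma 1 applies. ∎

Propositions 1, 3, 4 and 5 together give the exact frontier.

**Theorem 2.** *Let $\mathcal R$ be a set of simple consuming rules containing FA, for instance a set of arguments consuming rules containing FA.*

1. *(E) holds if and only if $\mathcal R$ is tight, and this is decidable.*
2. *If moreover $\mathcal R$ is conservative, is branching and has no reflexive rule, then tightness, (E), (E′) and (L) are all equivalent. Allowing non-computable learners makes no difference.*

**Corollary 2.** *For some $k$ and some vocabulary, the $k$-valued grammars of Moreau's system $\mathcal R_0$ are not learnable from strings.*

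### 1.3.6 Where no Decidable Criterion Exists

We now drop the requirement that arguments be variables. We first bound the complexity of (L) for arbitrary branching rules. The proof combines learning by unification (Buszkowski and Penn (1990); Kanazawa (1998)) with the argument used for classes of M-finite thickness (see Sato (1995)).

**Lemma 3.** *For branching sets of rules, consuming or not, (L) is a $\Pi^0_3$ property.*

*Proof.* Fix $\Sigma$ and $k$, and let $F$ be a finite set of strings. Choose a structure over $\Sigma\times\{1,\dots,k\}$ for each string of $F$, in all possible ways. Each choice gives a unification problem. Let $\Gamma(F)$ be the set of grammars given by the most general unifiers.

The set $\Gamma(F)$ is finite and computable, and its members generate supersets of $F$. Derivations are closed under substitution, so:

$(*)$ if $G$ is $k$-valued and $F\subseteq L(G)$, then $L(H)\subseteq L(G)$ for some $H\in\Gamma(F)$.

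It follows that $L(G)$ has a tell-tale if and only if
$$\exists n\;\;\forall H\in\Gamma\bigl(L(G)\cap\Sigma^{\le n}\bigr)\quad\text{not }\;L(H)\subsetneq L(G).$$
Inclusion of these languages is $\Pi^0_1$, so this condition is $\Sigma^0_2$. Requiring it for all $\Sigma$, $k$ and $G$ is $\Pi^0_3$. It remains to show that the existence of tell-tales suffices for learning.

Let $F_n$ be the set of the first $n$ examples of the target $L$. List the pairs $(n,H)$ with $H\in\Gamma(F_n)$ by increasing $n$. At time $t$, output the grammar of the first pair with $n\le t$ such that

- $F_t\subseteq L(H)$, and
- no $H'\in\Gamma(F_n)$ satisfies $L(H')\cap\Sigma^{\le t}\subsetneq L(H)\cap\Sigma^{\le t}$.

For a fixed pair, the outcome of this test is eventually constant. It is eventually positive exactly when $L\subseteq L(H)$ and $L(H)$ is minimal among the languages of $\Gamma(F_n)$. By $(*)$, this forces $L(H)=L$. Once $F_n$ contains a tell-tale, $(*)$ also shows that such a pair exists. The learner converges to the first one. ∎

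For the lower bounds we write computations along a spine. The coding of infinite branches by recurring computations is classical (see Harel (1986)).

**Proposition 6.** *From a decision procedure for a tree $\Theta\subseteq\mathbb N^{<\omega}$, one can compute a conservative branching set $\mathcal R_\Theta$ of strict, non-reflexive consuming rules such that:*

1. *if $\Theta$ has no infinite branch, (E) holds;*
2. *if $\Theta$ has an infinite branch, the rigid string languages over three words have infinite elasticity;*
3. *if $\Theta$ has a computable infinite branch, (L) fails.*

*Proof.* Write a configuration of a counter machine as a term $\kappa(n_1,\dots,n_j)$. Here $\kappa$ is the state, and the $n_i$ are numerals built from $0$ and $succ$. A transition is a pair of terms $\gamma\to\gamma'$ with different states. Each counter, using its own variable $V$, follows one of the patterns
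$$V\to V,\qquad V\to succ(V),\qquad succ(V)\to V,\qquad 0\to0 .$$
The last pattern is the zero test.

Counter machines compute all recursive functions (Minsky (1967)). So we can build a nondeterministic machine which, from a state $\kappa_0$, performs the following round.

- It empties all counters but the first. It then empties the first into another counter, reading its value as the code of a sequence $\nu$.
- It guesses an integer $n$, and blocks unless $\nu n\in\Theta$.
- It writes the code of $\nu n$ in the first counter, and returns to $\kappa_0$ by a distinguished *marked* transition.

Every counter passes a zero test in every complete round. There is a run with infinitely many marked transitions if and only if $\Theta$ has an infinite branch. A computable branch gives a computable run.

The set $\mathcal R_\Theta$ contains FA. For each transition $\gamma\to\gamma'$, put
$$P=f\bigl(f(X,Y',Z',\gamma'),\,Y,\,Z,\,\gamma\bigr),$$
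and add the rule $P\;\;Y\to pr(P)$. For the marked transition, also add $P\;\;Y\;\;Z\to pr(P)$.

(1) Suppose that (E) fails. By Proposition 4, some word has a loose strip. No rule is reflexive, so (a) holds.

All classes are singletons and all steps equal 1. Hence a plan for $q>N$ has exactly one move at each position in $[N,q)$. An optional slot must therefore be the slot $Z$ at a position where the marked transition applies.

There are infinitely many optional slots, so arbitrarily large positions have plans, and there is a move at every $p\ge N$. A move at an operator $f$ forces the next operator to be $f$. So from some point on, the values of the fourth slots form a run of the machine in $\mathbb A$, with infinitely many marked transitions.

A counter value in $\mathbb A$ which is not a numeral remains so under all transitions, and fails the zero test. Hence, after the first marked transition, all values are numerals. We have an ordinary run, and $\Theta$ has an infinite branch.

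(2) Let $c_0,c_1,\dots$ be a run in which $c_p\to c_{p+1}$ is marked for $p=p_1<p_2<\cdots$. For $m\ge1$, let $t_{p_m+2}$, $a$ and $b$ be distinct primitive types, and put
$$t_p=f(t_{p+1},\,a,\,o_p,\,c_p)\qquad(p\le p_m+1).$$
Here $o_{p_i}=t_{p_{i+1}+1}$ for $i<m$, and $o_p=b$ otherwise. Let
$$G_m=\{x\triangleright s/t_{p_1+1},\;\;y\triangleright a,\;\;z\triangleright t_0\}.$$

For $i\le m$, the string $zy^{p_i+1}$ has type $t_{p_i+1}$. For $i<m$, so does this string followed by any string of type $t_{p_{i+1}+1}$. Hence
$$w_n=x\,zy^{p_1+1}\cdots zy^{p_n+1}$$
belongs to $L(G_m)$ for $n\le m$.

The ratio of $y$'s to $z$'s is at most $p_m+2$ in $L(G_m)$, and at least $(n+1)/2$ in $w_n$. So $\{w_n\mid n\ge1\}$ escapes $\{L(G_m)\mid m\ge1\}$.

(3) If the run is computable, so is $(w_n)$, and Lemma 1 applies. ∎

**Theorem 3.** *For branching sets of rules, (E) and (E′) are $\Pi^1_1$-complete, and (L) is $\Pi^0_3$-complete. All three lower bounds hold for conservative sets of strict, non-reflexive consuming rules.*

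*Proof.* Infinite elasticity asserts the existence of an infinite sequence whose finite prefixes satisfy decidable conditions. So (E) and (E′) are $\Pi^1_1$.

By Propositions 1 and 6, each holds for $\mathcal R_\Theta$ exactly when $\Theta$ has no infinite branch. This property of computable trees is $\Pi^1_1$-complete (see Rogers (1967)).

The upper bound for (L) is Lemma 3. For the lower bound, recall that finiteness of recursively enumerable sets is $\Sigma^0_2$-complete (Rogers (1967)). Replacing each such set by the set of stages at which it grows, we can write any $\Pi^0_3$ set as
$$Q=\{n\mid B_{n,i}\text{ is finite for every }i\},$$
with uniformly decidable sets $B_{n,i}$.

Let $\Theta_n$ consist of the empty sequence and all sequences $(i,b_1,\dots,b_j)$, $j\ge0$, where $b_1<\dots<b_j$ are the first $j$ elements of $B_{n,i}$. If $n\in Q$, this tree has no infinite branch, so $\mathcal R_{\Theta_n}$ satisfies (L). Otherwise it has a computable infinite branch, and (L) fails. ∎

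**Corollary 3.** *There is a conservative branching set of strict consuming rules whose $k$-valued grammars are learnable from strings for all $k$ and all vocabularies, although its rigid string languages over three words have infinite elasticity.*

*Proof.* Otherwise, by Propositions 1 and 6, $\mathcal R_\Theta$ would satisfy (L) exactly when $\Theta$ has no infinite branch. A $\Pi^1_1$-complete set would then be $\Pi^0_3$, which is impossible. ∎

## 1.4 Discussion

What protects AB grammars is that a constituent of a given type has almost no choice about the arguments it consumes. Rules that shorten types may still offer such choices, and infinitely many choices along a spine can be chained together. For the systems of Theorem 2(2), this is the only obstacle to learning, it can be detected from the rules, and Kanazawa's method succeeds whenever any method does.

For GCG in general the situation is different. Allowing terms as arguments already separates learnability from finite elasticity, and makes both undecidable. This happens although the languages remain context-free, since a grammar with consuming rules has finitely many derivable types.

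Some questions remain. We have not characterized learnability from strings in the presence of reflexive rules, or for tight systems with unary rules. Our negative results on learnability concern some $k$ and some vocabulary, which we have not tried to minimize. Composition and type raising are not consuming rules, so Theorems 1 and 2 do not cover them.

From a linguistic viewpoint, Theorem 1 is the encouraging part. For branching consuming rules, every obstruction needs types of arbitrarily high order, whereas lexicons for natural languages use small orders. Once the order is bounded, such rules may have optional arguments, repeated arguments and term-valued features, and the $k$-valued grammars remain learnable from strings.
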